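\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{Entropy Rates of Convolution Powers on Compact Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P$ be a probability measure on a compact metrizable group that is
invariant under an automorphism, for instance the law of a stationary
source. In the closed group generated by the support of $P$, let $F_P$ be the
smallest closed invariant normal subgroup modulo which $P$ has zero entropy.
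The Kolmogorov--Sinai entropy of the convolution powers of $P$ is shown to
increase to the entropy of the Haar measure on $F_P$, provided that the
identity component of $F_P$ has finite entropy. No ergodicity, commutativity
or hyperbolicity is needed. The convergence is exponential for finite
alphabets, tori and solenoids. For ergodic automorphisms of finite entropy
the result is also formulated via the $\bar d$-distance and rate distortion
functions. The same formula without the finiteness condition would imply
Lehmer's conjecture.
\end{abstract}

\section{Introduction}

Products of independent random elements of a compact group tend to become
uniform. Kawada and It\^{o} \cite{KI} proved that the convolution powers
$P^{*n}$ converge weakly to the Haar probability measure $U$ if the support
of $P$ generates a dense subgroup and lies in no coset of a proper closed
normal subgroup. Following the approach of Csisz\'{a}r \cite{Csiszar},
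Harremo\"{e}s \cite{Har} described this convergence as an increase of entropy
to its maximum, and expressed it through information divergence, a transport
distance and rate distortion functions.

These results concern a single symbol. For a stationary source one wants to
know what happens to the entropy and the distortion \emph{per symbol}. Weak
convergence does not answer this question.

\begin{example}\label{ExBits}
Let $(a_t)$ be independent fair bits, and let $(b_t)$ be an independent
stationary binary source with full support and entropy rate zero. The sources
\[
(a_t,\;a_{t-1}a_{t-2})\qquad\text{and}\qquad(a_t,\;b_t)
\]
take values in $(\Z/2\Z)^2$. Both have entropy rate $\log 2$, and for both
the sum of $n$ independent copies converges weakly to the uniform source. For
the second source the entropy rate of the sum stays at $\log2$. For the first
we shall see that it tends to $\log4$.
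\end{example}

\begin{example}
Let $P$ be a measure on $SO(2)=\R/\Z$ that is invariant and ergodic under
multiplication by an integer $p\geq2$. Lindenstrauss, Meiri and Peres
\cite{LMP} proved that if $P$ has positive entropy, then the entropy of
$P^{*n}$ tends to $\log p$.
\end{example}

The common setting is a compact metrizable group $G$, a continuous
automorphism $T$, and a $T$-invariant probability measure $P$. For a source
with alphabet $K$ we take the shift on $K^{\Z}$. A surjective endomorphism is
replaced by its natural extension, which respects entropy and convolution. We
write $h(P)$ for the Kolmogorov--Sinai entropy. For a closed subgroup $F$
with $TF=F$ we write $h(F)$ for the entropy of its Haar measure, which is the
maximum entropy on $F$ \cite{Berg,Bowen}. A \emph{solenoid} is a compact
connected abelian group of finite dimension. Tori are solenoids.

Let $\langle P\rangle$ be the closed subgroup generated by the support of
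$P$. Let $F_P$ be the smallest closed invariant normal subgroup of
$\langle P\rangle$ such that the image of $P$ in $\langle P\rangle/F_P$ has
zero entropy.

\begin{theorem}\label{Main}
Let $T$ be an automorphism of a compact metrizable group $G$ and let $P$ be
an invariant probability measure. If the identity component of $F_P$ has
finite entropy, then
\begin{equation}\label{limit}
h(P^{*n})\nearrow h(F_P)\qquad\text{for }n\to\infty .
\end{equation}
If $T$ is the shift on $K^{\Z}$ for a finite group $K$, or if $G$ is a
solenoid, then $h(F_P)-h(P^{*n})\leq Ce^{-cn}$, where $C,c>0$ depend on $P$
and $T$.
\end{theorem}

The hypothesis holds for all $P$ if $h(G)<\infty$ or if $G$ is totally
disconnected. On such groups the only obstructions to maximum entropy are a
proper subgroup that carries $P$ and a quotient group on which $P$ is
deterministic. We also show that (\ref{limit}) for all stationary sources
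with values in $SO(2)$ would imply Lehmer's conjecture.

The closest earlier result is the theorem of \cite{LMP} on the circle, which
also allows different measures as factors. For binary sources, growth of the
entropy rate follows from the inequality of Shamai and Wyner \cite{SW}.
Hochman's inverse theorem \cite{Hochman} shows that if convolution in $\R^r$
fails to increase entropy, then at most scales one measure is saturated along
a real subspace and the other is concentrated near it. Entropy inequalities
for measures with densities on compact abelian groups can be found in
\cite{GKSW}. To our knowledge (\ref{limit}) is new for general toral
automorphisms and for general finite group alphabets.

The proof has two halves. First we show that convolution fills up a certain
group $V$ of expanding directions. This half is in the spirit of
\cite{LMP,Hochman}. The difficulty is that $V$ need not be closed in $G$. On
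a torus it could be an irrational subspace whose closure has much larger
entropy. In the second half we exclude this, using that the past of a source
carries only $o(N)$ information about its next $N$ symbols.

Section \ref{SecEntropy} collects facts about entropy and distortion, and
Section \ref{SecGroup} treats the subgroup $F_P$. Finite alphabets are
handled in Section \ref{SecFinite} and solenoids in Section \ref{SecSol}. In
Section \ref{SecGeneral} these cases are combined to prove Theorem
\ref{Main}. Section \ref{SecRD} gives the version for rate distortion
functions, and Section \ref{SecLehmer} the relation to Lehmer's problem. A
short discussion ends the paper.

\section{Entropy and distortion}\label{SecEntropy}

A \emph{process} is a random element $X$ of a compact metric space with a
homeomorphism $T$, defined on a standard probability space with an invertible
measure preserving map $\tau$, such that $X\circ\tau=TX$. Its entropy $h(X)$
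is the entropy of its law. Shannon entropy is denoted $H$ and mutual
information $I$.

We use the following standard facts \cite{Down}. We have
$h(X,Y)=h(Y)+h(X\mid Y)$. Also $h(X\mid Y,Z)\leq h(X\mid Z)$, with equality
if $X$ and $Y$ are conditionally independent given $Z$. Entropy is continuous
along increasing sequences of factors and affine under countable mixtures. It
is multiplied by $\ell$ when $T$ is replaced by $T^\ell$. If $Z$ is a
function of $X$ and also a function of $Y$, then
\begin{equation}\label{submod}
h(X,Y)+h(Z)\leq h(X)+h(Y).
\end{equation}

A subgroup $F$ of $G$ is called \emph{admissible} if it is closed and normal
and $TF=F$. The image of $P$ in $G/F$ is denoted $P/F$. For admissible $F$,
\begin{equation}\label{add}
h(G)=h(G/F)+h(F),\qquad h(P)\leq h(P/F)+h(F).
\end{equation}
The equality is Yuzvinskii's addition formula, see \cite{Bowen}. The
inequality follows from the relative variational principle \cite{LW}, because
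every coset of $F$ has topological entropy $h(F)$.

Let $(y_t)$ be a stationary sequence with finitely many values and entropy
rate $h$, and let $\cA_t$ be the $\sigma$-algebra generated by $y_s$, $s<t$.
Then $I(\cA_0;y_{[0,N)})=H(y_{[0,N)})-Nh=o(N)$. Hence
\begin{equation}\label{excess}
H(Z)\leq H(Z\mid y_{[0,N)})+o(N)
\end{equation}
uniformly over all $\cA_0$-measurable $Z$ with finitely many values.

As distortion function on $G$ we use a metric $d$ that generates the
topology. For $X$ with law $P$ and $\delta>0$ the rate distortion function is
\[
R_P(\delta)=\lim_{N\to\infty}\frac1N\inf\Big\{I(X;Y_0,\dots,Y_{N-1})\;\Big|\;
\frac1N\sum_{t<N}E\,d(T^tX,Y_t)\leq\delta\Big\}.
\]
It is convex and non-increasing. The next lemma is well known.

\begin{lemma}\label{LemRD}
$h(P)=\lim_{\delta\to0}R_P(\delta)$.
\end{lemma}

\begin{proof}
Quantizing with a finite partition of diameter less than $\delta$ gives
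$R_P(\delta)\leq h(P)$. Conversely, let $\alpha$ be a finite partition with
$P$-null boundaries. At distortion $\delta$, the average probability that
$T^tX$ and $Y_t$ lie in different cells is at most $\sqrt\delta$ plus the
probability that $X$ is within $\sqrt\delta$ of another cell. This tends to
zero with $\delta$. By Fano's inequality the entropy rate of $\alpha$ is at
most $\lim_{\delta\to0}R_P(\delta)$. Now let the diameter of $\alpha$ tend to
zero.
\end{proof}

\section{The limiting subgroup}\label{SecGroup}

From now on we assume $G=\langle P\rangle$ unless $G$ is abelian. In both
cases $F_P$ is the smallest admissible subgroup $F$ with $h(P/F)=0$. It
exists because an intersection of closed subgroups reduces to a countable
intersection, and
\begin{equation}\label{cap}
h\Big(P\Big/\bigcap_jF_j\Big)\leq\sum_jh(P/F_j).
\end{equation}
If $\pi$ is a continuous surjective homomorphism that commutes with the
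automorphisms, then taking images and preimages shows that
\begin{equation}\label{functor}
\pi(F_P)=F_{\pi P}.
\end{equation}
By (\ref{add}) and (\ref{functor}), dividing by an admissible subgroup of
zero entropy changes neither $h(P^{*n})$ nor $h(F_P)$.

For independent processes $h(XY)\geq h(XY\mid Y)=h(X)$, so $h(P^{*n})$
increases to a limit $h_\infty(P)$. The measure $P^{*n}/F_P$ is a factor of a
product of measures of zero entropy, so (\ref{add}) gives
$h_\infty(P)\leq h(F_P)$. To prove (\ref{limit}) we have to show that
\begin{equation}\label{goal}
h_\infty(P)\geq h(F_P).
\end{equation}
The following lemma allows us to work with quotients of small entropy instead
of zero entropy.

\begin{lemma}\label{LemGap}
Assume that the entropies of the admissible subgroups of $G$ form a finite
set of real numbers. Then there exists $\eta>0$ such that $h(F_P)\leq h(F)$
for every admissible $F$ with $h(P/F)<\eta$.
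\end{lemma}

\begin{proof}
Let $b$ be the least value for which $\inf\{h(P/F)\mid h(F)=b\}=0$. Choose
$\eta>0$ such that $h(F)<b$ implies $h(P/F)\geq2\eta$. It is enough to prove
$h(F_P)\leq b$.

Let $F$ and $F'$ have entropy $b$, with $h(P/F)<\eta$ and $h(P/F')<\eta$. By
(\ref{cap}) we have $h(F\cap F')=b$, so $F/(F\cap F')$ has zero entropy. By
(\ref{add}),
\[
h(P/F')\leq h\big(P/(F\cap F')\big)\leq h(P/F).
\]
Taking the infimum over $F$ gives $h(P/F')=0$. Hence $F_P\subseteq F'$.
\end{proof}

\section{Finite alphabets}\label{SecFinite}

We begin with a conditional form of the Kawada--It\^{o} theorem.

\begin{lemma}\label{LemFinite}
Let $X$ be a random variable whose support generates a finite group $K$. Let
$\cA$ be a $\sigma$-algebra, and let $C$ be the smallest normal subgroup for
which $XC$ is $\cA$-measurable. If $(X^i,\cA^i)$ are independent copies of
$(X,\cA)$, then for some $c>0$
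\[
\log|C|-O(e^{-cn})\leq H(X^1\cdots X^n\mid\cA^1,\dots,\cA^n)\leq\log|C|.
\]
\end{lemma}

\begin{proof}
The upper bound is clear. Let $X'$ be a conditionally independent copy of $X$
given $\cA$. Then $C$ is the normal closure of the possible values of
$X^{-1}X'$. The support of $(X,X')$ generates a subgroup $\Gamma$ of
$K\times K$. It contains $(x,x)$ for each possible value $x$ of $X$, so
$\Gamma$ contains the diagonal.

The random walk $(Y_n,Y_n')$ with steps distributed as $(X,X')$ is an
irreducible Markov chain on $\Gamma$. Its cyclic classes are the cosets of a
normal subgroup $\Gamma_0$, and its law at time $n$ is within $O(e^{-cn})$ of
the uniform distribution on one of them. All steps lie in the same coset, so
$(x,x)^{-1}(x,x')\in\Gamma_0$ for every possible step $(x,x')$. Conjugating
by the diagonal gives $\{e\}\times C\subseteq\Gamma_0$. Therefore
$\Pr(Y_n=Y_n')\leq|C|^{-1}+O(e^{-cn})$. By Jensen's inequality the
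conditional entropy is at least $-\log\Pr(Y_n=Y_n')$.
\end{proof}

\begin{proposition}\label{PropFinite}
Let $P$ be the law of a stationary source with values in a finite group $K$.
Then $h(P^{*n})\geq h(F_P)-O(e^{-cn})$ for some $c>0$.
\end{proposition}

\begin{proof}
Let $X$ have law $P$, put $G=\langle P\rangle\subseteq K^\Z$, and let $\cA_t$
be generated by $X_s$, $s<t$. Let $V_t$ be the smallest closed normal
subgroup of $G$ for which $XV_t$ is $\cA_t$-measurable. These groups are
shifts of each other, $V_{t+1}\subseteq V_t$, and the elements of $V_t$ equal
$e$ on $(-\infty,t)$. Let $C_N$ be the restriction of $V_0$ to $[0,N)$. It is
the smallest normal subgroup of the restriction of $G$ modulo which
$X_{[0,N)}$ is $\cA_0$-measurable.

The ratio $|C_{N+1}|/|C_N|$ is the number of values $v_N$ taken by those
$v\in V_0$ that equal $e$ before time $N$. It is non-decreasing in $N$
because $V_1\subseteq V_0$. Hence it attains its maximum $a$ at some $N=k$,
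and $|C_N|\leq a^N$ for all $N$.

Let $S$ be the product of $n$ independent copies of $X$, and let $\cB$ be
generated by their coordinates at negative times. Lemma \ref{LemFinite} gives
\begin{align*}
h(P^{*n})&=H(S_k\mid S_t,\ t<k)\geq H(S_k\mid S_{[0,k)},\cB)\\
&=H(S_{[0,k]}\mid\cB)-H(S_{[0,k)}\mid\cB)\geq\log a-O(e^{-cn}).
\end{align*}
It remains to prove that $h(F_P)\leq\log a$.

Fix an integer $q\geq2$, let $\ell$ be large, and put $N=q\ell$. Define
\[
\Lambda=\{x\in K^\Z\mid x_t=e\text{ for }t\notin[0,\ell),\ \
x_{[0,N)}\in C_N\}.
\]
An element of $\Lambda$ agrees with an element of $V_0$ on $(-\infty,N)$ and
with the identity on $[\ell,\infty)$. Every closed shift invariant subgroup
of $K^\Z$ is a shift of finite type \cite{Kitchens}, so for large $\ell$ the
group $\Lambda$ is contained in $G$. It is normal in $G$. Let $F$ be the
admissible subgroup generated by its shifts.

We first bound $h(F)$. Let $\Lambda'$ be the product of the shifts of
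$\Lambda$ by $0,1,\dots,N-\ell$ places to the right. Its elements are
supported in $[0,N)$, and their restrictions lie in $C_N$ because
$V_t\subseteq V_0$ for $t\geq0$. Thus $|\Lambda'|\leq a^N$. On an interval of
length $M$ the group $F$ agrees with a product of $M/(N-\ell)+O(1)$ shifts of
$\Lambda'$. Hence
\begin{equation}\label{hF}
h(F)\leq\frac{q}{q-1}\log a .
\end{equation}

Next we bound $h(P/F)$. Let $Z$ be the coset of $X_{[0,N)}$ modulo $C_N$, and
let $Z'$ be the coset of $X_{[\ell,N)}$ modulo the restriction of $V_\ell$.
Each is a function of a block and also of the past before that block, so
$H(Z,Z')=o(\ell)$ by (\ref{excess}). Suppose that $x,x'\in G$ give the same
$Z$ and $Z'$, and put $w=x^{-1}x'$. Then $w_{[0,N)}\in C_N$, and $w$ agrees
on $[\ell,N)$ with some $v\in V_\ell\subseteq V_0$. The block
$(wv^{-1})_{[0,N)}$ lies in $C_N$, equals $w$ on $[0,\ell)$ and equals $e$ on
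$[\ell,N)$. Thus $(Z,Z')$ determines $X_{[0,\ell)}$ modulo $\Lambda$. The
cosets modulo $\Lambda$ of all the blocks $X_{[j\ell,(j+1)\ell)}$ together
determine $XF$. Therefore
\[
\ell\,h(P/F)\leq H(Z,Z')=o(\ell).
\]

Under the Haar measure of a closed invariant subgroup of $K^\Z$, the present
symbol given the past is uniform on a coset of a fixed subgroup of $K$. The
entropy is therefore the logarithm of a divisor of $|K|$, and Lemma
\ref{LemGap} applies. For large $\ell$ it gives $h(F_P)\leq h(F)$. Use
(\ref{hF}) and let $q\to\infty$.
\end{proof}

\begin{example}
The first source of Example \ref{ExBits} is a factor of an iid.\ sequence, so
each of its factors of zero entropy is constant. No nontrivial character is
constant on it, because the functions $1$, $a_t$ and $a_{t-1}a_{t-2}$,
$t\in\Z$, are linearly independent over $\Z/2\Z$. Hence $F_P$ is the whole
group, and the limit is $\log4$.
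\end{example}

\section{Tori and solenoids}\label{SecSol}

\begin{proposition}\label{PropSol}
Let $P$ be invariant under an automorphism of a solenoid. Then
$h(P^{*n})\geq h(F_P)-O(e^{-cn})$ for some $c>0$.
\end{proposition}

The proof takes up this section. An automorphism of an $r$-dimensional
solenoid is given by a matrix in $GL_r(\Q)$. Its entropy is
$\sum_v\sum_\theta\log^+|\theta|_v$, where $v$ runs through $\infty$ and the
primes, and $\theta$ through the eigenvalues in an algebraic closure of
$\Q_v$ \cite{LindWard}. Here $\Q_\infty=\R$. Applying this formula to the
quotients of $G$ and using (\ref{add}), we see that the hypothesis of Lemma
\ref{LemGap} holds.

Let $\Sigma$ consist of $\infty$ and the primes in the denominators of the
matrix and its inverse, and let $\Z_\Sigma$ be the ring obtained from $\Z$ by
inverting these primes. Both $G$ and the dual group of $\Z_\Sigma^r$ are
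quotients of the dual group of $\Q^r$. By the entropy formula the kernels
have zero entropy. We can lift $P$ by using Haar measure on the fibres, so we
may assume that
\[
G=\mathbb A/\Delta,\qquad\mathbb A=\prod_{v\in\Sigma}\Q_v^r,\qquad
\Delta=\Z_\Sigma^r,\qquad T\in GL_r(\Z_\Sigma).
\]
The group $\Delta$ is embedded diagonally as a cocompact lattice. We use the
maximum norm on $\mathbb A$ and quotient norms on its quotients. Let
$W=\prod W_v$ be the product of the subspaces that belong to the eigenvalues
of absolute value greater than one. Let $\pi:\mathbb A\to W$ be the
projection along the subspaces that belong to the other eigenvalues.

Let $X$ have law $P$, and let $\tilde X_t$ be the lift of $T^tX$ to a fixed
bounded Borel fundamental domain. The \emph{digits}
$y_t=\tilde X_t-T^{-1}\tilde X_{t+1}$ form a stationary sequence with
finitely many values in $\Delta$. Let $\cA_t$ be generated by $y_s$, $s<t$,
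and put
\begin{equation}\label{xi}
\xi_N=\sum_{t=0}^{N-1}T^{-t}y_t=\tilde X_0-T^{-N}\tilde X_N,\qquad
\zeta_t=\pi\tilde X_t .
\end{equation}
Note that $T\zeta_0-\zeta_1=T\pi y_0$ is $\cA_1$-measurable.

Let $\zeta_0'$ be a conditionally independent copy of $\zeta_0$ given
$\cA_0$. Let $V$ be the smallest closed subgroup of $W$ that satisfies $TV=V$
and contains $\zeta_0-\zeta_0'$ almost surely. Then $\zeta_0+V$ is
$\cA_0$-measurable. For a character $\chi$ of $V$ put
$\psi(\chi)=E\,\chi(\zeta_0-\zeta_0')$.

\begin{lemma}\label{LemV}
The group $V$ is a product of subspaces $V_v\subseteq W_v$. We have
$0\leq\psi\leq1$, and there are $\rho<1$ and a compact set $\Omega$ of
characters such that $\psi\leq\rho$ outside $\Omega$.
\end{lemma}

\begin{proof}
By the structure theorem for locally compact abelian groups, $V$ has an open
subgroup $V'$ that is the sum of a real vector group and a compact group. The
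first summand lies in $W_\infty$. The second has trivial real component and
is the product of its $p$-parts. Since $T^{-1}$ contracts $W$, we have
$V=\bigcup_jT^jV'$. Hence $V=\prod_v(V\cap W_v)$, and $V\cap W_\infty$ is a
subspace. For a prime $p$ the group $V\cap W_p$ is a $\Z_p$-module, so it is
open in its linear span. As it is invariant and $T$ expands, it equals this
span.

If $\chi$ is extended to $W$, then
$\psi(\chi)=E\,|E[\chi(\zeta_0)\mid\cA_0]|^2$. Conditioning on $\cA_1$ and
using stationarity gives
\[
\psi(\chi\circ T)\leq E\,\big|E[\chi(T\zeta_0)\mid\cA_1]\big|^2
=E\,\big|E[\chi(\zeta_1)\mid\cA_1]\big|^2=\psi(\chi).
\]
If $\psi(\chi\circ T^j)=1$ for all $j\in\Z$, then $\zeta_0-\zeta_0'$ lies in
$\bigcap_j\ker(\chi\circ T^j)$, and $\chi$ is trivial on $V$ by minimality.
So the open sets $\{\chi\mid\psi(\chi\circ T^j)<1\}$ increase with $j$ and
cover the nontrivial characters.

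Write $T^*\chi=\chi\circ T$, and let $B$ be a bounded open neighbourhood of
the trivial character. By compactness there are $j_0$ and $\rho<1$ such that
$\psi\leq\rho$ on $T^{*j}(\overline{T^*B}\setminus B)$ for all $j\geq j_0$.
These sets cover the complement of $T^{*j_0}B$, because $T^*$ expands.
\end{proof}

Let $e^\lambda$ be the factor by which $T$ multiplies the Haar measure of
$V$. The next proof uses differential entropy between two scales, as is done
for Bernoulli convolutions in \cite{BV}.

\begin{lemma}\label{LemFill}
$h(P^{*n})\geq\lambda-O(e^{-cn})$ for some $c>0$.
\end{lemma}

\begin{proof}
We may assume $V\neq\{0\}$. Take $n$ independent copies of $X$. Let $S$ be
their sum, let $\sigma_t$ be the sum of their variables $\zeta_t$, and let
$\cB_t$ be generated by their $\sigma$-algebras $\cA_t$. Let $u_0,u_1,\dots$
be independent of everything else, iid.\ and uniform on a compact
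neighbourhood of $0$ in $V$. Put $\gamma_k=\sum_{t\geq k}T^{-t}u_t$. It has
the law of $T^{-k}\gamma_0$, and $\gamma_0$ has compact support and bounded
density.

Given $\cB_0$, the variable $\sigma_0+\gamma_k$ lies in one coset of $V$,
where it has a density $p_k$ with respect to the translated Haar measure. Put
$\Phi_k=-E\int p_k\log p_k$ and
\[
J_k=\Phi_k-\Phi_{k+1}=I(u_k;\sigma_0+\gamma_k\mid\cB_0).
\]
As $u_{k+1}$ is independent of $\cB_1\supseteq\cB_0$, we have
\[
J_{k+1}\leq I(u_{k+1};\sigma_0+\gamma_{k+1}\mid\cB_1)
=I(u_{k+1};\sigma_1+T\gamma_{k+1}\mid\cB_1)=J_k .
\]
Hence $\Phi_N\geq\Phi_k-(N-k)J_k$ for $N\geq k$.

The sum of the lifts of the $n$ copies differs from the lift $\tilde S_0$ of
$S$ by a bounded element of $\Delta$. By (\ref{xi}) applied to $S$ we can
therefore write $\sigma_0=\theta_N+T^{-N}\pi\tilde S_N$, where $\theta_N$ is
a function of this element and of the first $N$ digits of $S$. Thus
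$H(\theta_N)\leq Nh(P^{*n})+o(N)$. Given $\theta_N$ and $\cB_0$, the variable
$\sigma_0+\gamma_N$ is confined to a set of measure $O(e^{-N\lambda})$. So
$\Phi_N\leq Nh(P^{*n})-N\lambda+o(N)$. Letting $N\to\infty$ we get
\begin{equation}\label{Jk}
h(P^{*n})\geq\lambda-J_k\qquad\text{for every }k.
\end{equation}

Let $\hat\gamma_k$ be the characteristic function of $\gamma_k$. By
Plancherel's theorem and independence of the copies,
\[
E\,\|p_k-p_{k+1}\|_2^2=\int\psi^n\,|\hat\gamma_k-\hat\gamma_{k+1}|^2\,d\chi
\leq Ce^{-ck}+C\rho^ne^{k\lambda}.
\]
The first term bounds the integral over $\Omega$, where $\hat\gamma_k$ tends
to $1$ exponentially fast. The second term uses
$\|\hat\gamma_k\|_2^2=O(e^{k\lambda})$. The constants do not depend on $n$ or
$k$. For $k=\lfloor\kappa n\rfloor$ with a small $\kappa>0$, both terms are
exponentially small in $n$.

The two densities are bounded by $M=O(e^{k\lambda})$ and vanish outside a set
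of measure $O(n^r)$. For $0\leq s,t\leq M$ and $M\geq1$ we have
\[
|s\log s-t\log t|\leq C|s-t|^{1/2}+(1+\log M)|s-t|.
\]
By H\"{o}lder's inequality $J_k$ is exponentially small in $n$, and
(\ref{Jk}) finishes the proof.
\end{proof}

It remains to prove that $h(F_P)\leq\lambda$. For an invariant subspace
$E\subseteq\Q^r$ put $E_v=E\otimes\Q_v$ and $E_\Sigma=\prod_vE_v$. The image
$G_E$ of $E_\Sigma$ in $G$ is a solenoid, and
\begin{equation}\label{hGE}
h(G_E)=\sum_{v\in\Sigma}\log\big|\det(T|_{W_v\cap E_v})\big|_v .
\end{equation}

\begin{lemma}\label{LemQuot}
$\ell\,h(P/G_E)\leq H(\xi_\ell+E)$ for every $\ell\geq1$.
\end{lemma}

\begin{proof}
The cosets $Z_j=\tilde X_{j\ell}-T^{-\ell}\tilde X_{(j+1)\ell}+E$ all have
the law of $\xi_\ell+E$. Consider two points with the same
$Z_0,\dots,Z_{J-1}$, and let $w_j\in\mathbb A/E_\Sigma$ be the difference of
their lifts at time $j\ell$. Then $w_{j+1}=T^\ell w_j$ for $0\leq j<J$, and
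the $w_j$ are bounded by a constant. With the norm $\max_j|w_j|$, the
solutions of this recursion form a product of $|\Sigma|$ normed spaces of
dimension at most $r$. A ball of fixed radius in such a product is covered by
a number of $\delta$-balls that does not depend on $J$. So the first $J$
points of the $T^\ell$-orbit in $G/G_E$ can be described to any fixed
accuracy with entropy $JH(Z_0)+O(1)$. Apply Lemma \ref{LemRD} to $T^\ell$.
\end{proof}

The last step rests on a separation estimate for rational numbers. Such
estimates are used in the study of self-similar measures, see
\cite{Garsia,Hochman,JR}.

\begin{lemma}\label{LemRigid}
$h(F_P)\leq\lambda$.
\end{lemma}

\begin{proof}
Let $L:\mathbb A\to W/V$ be $\pi$ followed by the quotient map. By Lemma
\ref{LemV} it is a product of $\Q_v$-linear maps. Fix $q>0$, let $\ell$ be
large, and partition $W/V$ into congruent boxes with sides comparable to
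$e^{-q\ell}$. The box that contains $L\tilde X_0$ is $\cA_0$-measurable. By
(\ref{xi}), the first $N=O(q\ell)$ digits determine it up to a bounded number
of possibilities. By (\ref{excess}) its entropy is $o(\ell)$. By stationarity
the same holds for the box that contains $L\tilde X_\ell$.

We have $L\xi_\ell=L\tilde X_0-T^{-\ell}L\tilde X_\ell$. So if two outcomes
give the same pair of boxes, then the difference $z$ of their values of
$\xi_\ell$ satisfies $|Lz|\leq Ce^{-q\ell}$. Let $E=E(\ell)$ be the smallest
invariant subspace of $\Q^r$ that contains all these differences. The two
boxes determine $\xi_\ell+E$, so $h(P/G_E)\to0$ by Lemma \ref{LemQuot}. By
Lemma \ref{LemGap},
\begin{equation}\label{FE}
h(F_P)\leq h(G_{E(\ell)})\qquad\text{for large }\ell .
\end{equation}

By the Cayley--Hamilton theorem $E$ has a basis of vectors $T^jz$, with
$0\leq j<r$ and $z$ as above. The digits lie in a fixed finite set, so the
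coordinates of these vectors have numerators and a common denominator of size
$e^{O(\ell)}$. For each $v\in\Sigma$, every nonzero minor of the basis
therefore has absolute value between $e^{-O(\ell)}$ and $e^{O(\ell)}$. By
Cramer's rule, a vector of norm at most one in $E_v$ has coefficients of size
at most $e^{C_1\ell}$ in this basis, where $C_1$ does not depend on $q$.
Choose $q>C_1$. Then the norm of $L$ on $E_v$ is $O(e^{(C_1-q)\ell})$, which
tends to zero.

Grassmannians over $\Q_v$ are compact, so along a subsequence each space
$W_v\cap E_v$ converges. The limit is invariant and is annihilated by $L$,
and so it is contained in $V_v$. The determinant of $T$ on an invariant
subspace depends continuously on the subspace, and all eigenvalues of $T$ on
$V_v$ have absolute value greater than one. By (\ref{hGE}), the limit of
$h(G_{E(\ell)})$ along the subsequence is at most $\lambda$. Now use
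(\ref{FE}).
\end{proof}

Lemmas \ref{LemFill} and \ref{LemRigid} prove Proposition \ref{PropSol}.

\begin{corollary}
Let $T\in GL_r(\Z)$ have irreducible characteristic polynomial, and let
$G=\R^r/\Z^r$. If $P$ is invariant and $h(P)>0$, then $h(P^{*n})\to h(G)$
exponentially fast. If a closed invariant set has positive topological
entropy, then the topological entropy of its $n$-fold sumset tends to $h(G)$
exponentially fast.
\end{corollary}

\begin{proof}
Proper closed invariant subgroups are finite, and $h(F_P)\geq h(P)>0$. Hence
$F_P=G$. The statement about sets follows from the variational principle.
\end{proof}

\section{Convergence on compact groups}\label{SecGeneral}

To combine the two cases we need products of dependent factors. A \emph{word}
is a process $X_1^{\pm1}\cdots X_m^{\pm1}$, where the letters $X_i$ are
processes with law $P$ on a common system. They may depend on each other in
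any way, and in particular they may coincide.

\begin{lemma}\label{LemWord}
Every word has entropy at most $h_\infty(P)$.
\end{lemma}

\begin{proof}
We may assume that $h_\infty=h_\infty(P)$ is finite, so that all entropies
below are finite. Let $S$ be independent of $(Y,Z)$. Each of the pairs
$(Y,Z)$ and $(YS^{-1},SZ)$ determines $YZ$, and together they determine $S$.
So (\ref{submod}) gives the entropic Ruzsa triangle inequality
\cite{Tao,GMT}
\begin{equation}\label{Ruzsa}
h(YZ)\leq h(YS^{-1})+h(SZ)-h(S).
\end{equation}

First let the letters be independent. Divide the word into maximal blocks of
equal exponent. For one block the claim is clear. Otherwise write the word as
$YZ$, where $Y$ is the first block. Let $S$ be a block of $l$ new independent
letters with the opposite exponent. Then $YS^{-1}$ is one block and $SZ$ has
fewer blocks than $YZ$. By induction and (\ref{Ruzsa}) we get
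$h(YZ)\leq2h_\infty-h(P^{*l})$, and we let $l\to\infty$.

For arbitrary letters we prove by induction on $m$ that
$h(Y_0X_1^{\pm1}\cdots X_m^{\pm1})\leq h_\infty$ whenever $Y_0$ is a possibly
empty word in new independent letters. The case $m=1$ has just been proved.
For $m>1$ apply (\ref{Ruzsa}) with $Y=Y_0X_1^{\pm1}$,
$Z=X_2^{\pm1}\cdots X_m^{\pm1}$ and $S$ a product of $l$ new independent
letters. Again the bound is $2h_\infty-h(P^{*l})$.
\end{proof}

In the rest of this section $G=\langle P\rangle$.

\begin{lemma}\label{LemExt}
Let $A$ be an admissible subgroup such that (\ref{goal}) holds for every
invariant probability measure on $A$. Let $D$ be a word with values in $A$,
and let $B$ be the smallest admissible subgroup of $G$ with $h(DB)=0$. Then
\[
h_\infty(P)\geq h_\infty(P/A)+h(B).
\]
\end{lemma}

\begin{proof}
The support of $\sum_{j\geq1}2^{-j}P^{*j}$ is a closed subsemigroup of a
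compact group. Hence it is a group, and it equals $G$. Let $Y_1,Y_2,\dots$ be
processes with this law, independent of each other and of $D$. Let $Q$ be the
law of $Y_1DY_1^{-1}$, and put $B'=\bigcap_{g\in G}g^{-1}F_Qg$. This group is
admissible.

The sequence $(Y_i)$ is almost surely dense in $G$. So $DB'$ is determined by
$(Y_i)$ together with the processes $Y_iDY_i^{-1}F_Q$, and these have zero
entropy. By independence $h(DB')=h(DB'\mid(Y_i))=0$. Thus
$B\subseteq B'\subseteq F_Q$, and $h(B)\leq h_\infty(Q)$.

Let $S$ and $D'$ be independent with laws $P^{*n}$ and $Q^{*m}$. The law of
$SD'$ is a countable mixture of laws of words, and $SD'A=SA$. By Lemma
\ref{LemWord},
\[
h_\infty(P)\geq h(SD')\geq h(SA)+h(SD'\mid S)=h(P^{*n}/A)+h(Q^{*m}).
\]
Let $n$ and $m$ tend to infinity.
\end{proof}

We shall also use the following observation. Let $N\subseteq C$ be admissible
subgroups with $h(P/C)=0$. Let $X$ have law $P$, and let $X'$ be a
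conditionally independent copy of $X$ given $XC$. Then $X^{-1}X'$ is a word
with values in $C$, and
\begin{equation}\label{diff}
h(P/N)=h(X'N\mid XC)=h(X'N\mid X)\leq h(X^{-1}X'N).
\end{equation}

\begin{proof}[Proof of Theorem \ref{Main}]
The rates of convergence are given by Propositions \ref{PropFinite} and
\ref{PropSol}. We prove (\ref{goal}) in four steps. Identity components are
marked by a superscript $0$.

\emph{Step 1: totally disconnected groups.} For any $G$, choose finite
dimensional unitary representations $\rho_j$ whose kernels decrease to
$\{e\}$, and put $\pi_j(x)=(\rho_j(T^tx))_{t\in\Z}$. By (\ref{functor}) we
have $h(F_P)=\sup_jh(F_{\pi_jP})$, and clearly
$h_\infty(P)\geq h_\infty(\pi_jP)$. So it suffices to prove (\ref{goal}) for
each $\pi_jP$. If $G$ is totally disconnected then $\rho_j(G)$ is finite, and
Proposition \ref{PropFinite} applies.

\emph{Step 2: the structure of $G$ when $h(G^0)<\infty$.} The commutator
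group $G'$ of $G^0$ is closed. It is a quotient of the product of the
universal covers of its simple connected normal Lie subgroups, and modulo its
centre it is the product of their adjoint groups \cite[Chapter 9]{HM}. These
subgroups are permuted by $T$. An infinite orbit would give a full shift of
infinite entropy as a quotient of $G'$, so all orbits are finite. An
automorphism of a compact semisimple Lie group preserves the Killing metric,
so $h(G')=0$. We divide by $G'$ and apply the reduction in Step 1. Thus we
may assume that $A=G^0$ is abelian with $h(A)<\infty$, and that $T$ is the
shift on $G\subseteq K^\Z$ for a compact Lie group $K$.

The projection $K_0$ of $A$ on one coordinate is a torus. The dual group
$\hat A$ is therefore a finitely generated module over $\Z[t,t^{-1}]$. It
contains no nonzero free submodule, since otherwise $(\R/\Z)^\Z$ would be a
quotient of $A$. Hence $\hat A$ is a torsion free abelian group of finite
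rank, and $A$ is a solenoid. The group $G$ acts continuously on $\hat A$ by
conjugation, and an element that fixes a maximal independent set acts
trivially. So the centralizer $C$ of $A$ is an admissible subgroup of finite
index.

The projection of $C$ on one coordinate has identity component $K_0$, which
is central and of some finite index $k_1$. On this projection the transfer
homomorphism to $K_0$ is $x\mapsto x^{k_1}$. Hence $x\mapsto x^{k_1}$ is a
homomorphism from $C$ onto a closed invariant subgroup $C_1$ of
$G\cap K_0^\Z$. The dual of $C_1$ is a Noetherian module, so its torsion
subgroup, which is dual to $C_1/C_1^0$, has a finite exponent $k_2$. With
$k=k_1k_2$, the map $x\mapsto x^k$ is a homomorphism from $C$ to $A$.

\emph{Step 3: the inequality when $h(G^0)<\infty$.} Take $X$ and $X'$ as in
(\ref{diff}) for the group $C$ of Step 2. Put $D=(X^{-1}X')^k$, and let
$B\subseteq A$ be as in Lemma \ref{LemExt}. The subgroup
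$N=\{x\in C\mid x^k\in B\}$ is admissible, and $DB$ determines $X^{-1}X'N$.
By (\ref{diff}) we get $h(P/N)=0$, so $F_P\subseteq N$. The group
$(N\cap A)/B$ is the $k$-torsion of the solenoid $A/B$, which is finite.
Hence $h(F_P\cap A)\leq h(B)$. By (\ref{add}), (\ref{functor}) and Step 1,
\[
h(F_P)=h(F_{P/A})+h(F_P\cap A)\leq h_\infty(P/A)+h(B).
\]
By Proposition \ref{PropSol} and Lemma \ref{LemExt}, the right hand side is
at most $h_\infty(P)$.

\emph{Step 4: the general case.} Assume only that $h(F_P^0)<\infty$, and put
$A=C=F_P$. An invariant measure $Q$ on $A$ has
$h(\langle Q\rangle^0)<\infty$, so it satisfies (\ref{goal}) by Step 3. Apply
Lemma \ref{LemExt} to the word $D=X^{-1}X'$ of (\ref{diff}). The resulting
group $B\subseteq F_P$ has $h(P/B)=0$ by (\ref{diff}). Thus $B=F_P$, and
$h_\infty(P)\geq h(F_P)$.
\end{proof}

As a consequence we can describe when a convolution fails to increase the
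entropy.

\begin{corollary}
Assume that $h(F_P)<\infty$. Then $h(P*P)=h(P)$ if and only if $h(P)=h(F_P)$.
\end{corollary}

\begin{proof}
For independent $X,S,X'$ with laws $P,P^{*n},P$, apply (\ref{submod}) to
$(XS,X')$ and $(X,SX')$. As in \cite{KV}, this shows that $h(P^{*n})$ is
concave in $n$. If the first two terms are equal, the sequence is therefore
constant and equal to its limit $h(F_P)$. The converse follows from
$h(P)\leq h(P*P)\leq h(F_P)$.
\end{proof}

\section{The rate distortion function}\label{SecRD}

For invariant measures put $\bar d(Q,Q')=\min E\,d(X,Y)$, where $X$ and $Y$
are processes on a common system with laws $Q$ and $Q'$. This is the
stationary counterpart of the transport distance in \cite{Har}.

\begin{theorem}
Assume that $h(G)<\infty$, that the Haar measure $U$ is ergodic, and that
$\langle P\rangle=G$. The following conditions are equivalent.
\begin{enumerate}
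\item $h(P/F)>0$ for every admissible subgroup $F\neq G$.
\item $h(P^{*n})\to h(G)$.
\item $\bar d(P^{*n},U)\to0$.
\item $R_{P^{*n}}\to R_U$ uniformly on $(0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
An ergodic automorphism of a compact metrizable group is isomorphic to a
Bernoulli shift \cite{Lind77,MT}. In particular $h(G/F)>0$ for admissible
$F\neq G$. By Theorem \ref{Main} and (\ref{add}), conditions 1 and 2 both say
that $F_P=G$.

Assume that they hold. The smallest closed normal subgroup that has a coset
carrying $P$ is admissible and gives a quotient of zero entropy, so it is
$G$. By the Kawada--It\^{o} theorem $P^{*n}\to U$ weakly. Let $\alpha$ be a
finite partition with $U$-null boundaries, and write $h(Q,\alpha)$ for its
entropy rate under $Q$. Group automorphisms of finite entropy are
asymptotically $h$-expansive \cite{Mis}. So for $\varepsilon>0$ there is a
finite refinement $\beta$ of $\alpha$, with $U$-null boundaries, such that
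$h(Q)\leq h(Q,\beta)+\varepsilon$ for all invariant $Q$. Both $h(Q,\alpha)$
and $h(Q,\beta)-h(Q,\alpha)$ are infima of normalized block entropies,
conditional in the second case. They are therefore upper semicontinuous at
$Q=U$. Hence
\[
\liminf_nh(P^{*n},\alpha)\geq h(G)-\varepsilon-
\big(h(U,\beta)-h(U,\alpha)\big)\geq h(U,\alpha)-\varepsilon,
\]
and $h(P^{*n},\alpha)\to h(U,\alpha)$.

Since $U$ is ergodic, the ergodic components of $P^{*n}$ converge weakly to
$U$ in probability. By semicontinuity and the ergodic decomposition of
entropy, their entropy rates for $\alpha$ converge in probability as well.
Finite valued factors of Bernoulli shifts are finitely determined
\cite{Ornstein}: an ergodic source that is close to such a factor in
distribution and in entropy rate can be coupled to it stationarily with small
probability of disagreement. We average these couplings over the components
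and lift them to $G\times G$. Then $\limsup\bar d(P^{*n},U)$ is at most the
diameter of $\alpha$, which proves condition 3.

Composing a test channel with a coupling gives
$R_Q(\delta+\bar d(Q,Q'))\leq R_{Q'}(\delta)$, as in \cite{Har}. So condition
3 implies pointwise convergence on $(0,\infty)$. The functions are
non-increasing, vanish beyond the diameter of $G$, and are bounded by
$h(G)=R_U(0+)$. The limit is continuous, so the convergence is uniform.
Finally, condition 4 implies condition 2 by Lemma \ref{LemRD}.
\end{proof}

\section{Infinite entropy}\label{SecLehmer}

For a nonzero $f\in\Z[t]$ let $m(f)=\int_0^1\log|f(e^{2\pi is})|\,ds$.
Lehmer's conjecture says that the positive values of $m(f)$ are bounded away
from zero. Its relation to the entropy of group automorphisms was found by
Lind \cite{Lind74}.

\begin{proposition}\label{PropLehmer}
If (\ref{limit}) holds for all stationary sources with values in $SO(2)$,
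then Lehmer's conjecture is true.
\end{proposition}

\begin{proof}
Let $G=(\R/\Z)^\Z$ and $G_f=\{x\mid f(T)x=0\}$. If the conjecture fails, then
there are irreducible $f_j$ with $0<m(f_j)<2^{-j}$ for $j\geq1$. Their first
and last coefficients are $\pm1$, so $G_{f_j}$ is a torus, and its entropy is
$m(f_j)$. Let $P$ be the mixture of the Haar measures of these tori with
weights $2^{-j}$. Then $P^{*n}$ is a mixture of Haar measures of finite sums
of them. Hence $h_\infty(P)\leq\sum_jm(f_j)<1$.

A proper closed invariant subgroup $F$ is contained in $G_g$ for some
$g\neq0$. Some $f_j$ does not divide $g$, and then $G_{f_j}\cap F$ is finite.
It follows that $h(P/F)\geq2^{-j}m(f_j)>0$. Thus $F_P=G$, which has infinite
entropy, and (\ref{limit}) fails.
\end{proof}

\section{Discussion}

For a single symbol, the limit of the convolution powers is decided by the
quotient groups on which the symbol is constant. For a stationary source, and
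under the finiteness condition of Theorem \ref{Main}, the limit of the
entropy rates is decided by the quotient groups on which the source is
predictable from its past.

Two questions are left open. Our constants depend on $P$, because the group
$V$ and the error term in (\ref{excess}) do. For this reason we have not
extended the part of \cite{LMP} that concerns convolutions of different
measures. We also do not know whether the converse of Proposition
\ref{PropLehmer} holds. If it does, then Lehmer's conjecture is equivalent to
a maximum entropy theorem for stationary sequences of angles.

\end{document}
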